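# Exact copy cost of unknown squeezing and minimax risk for Gaussian purity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ copies of an unknown centered $n$-mode bosonic Gaussian state, with no bound on temperature or squeezing. A channel can convert them exactly into $M\ge1$ copies of a squeezing-free state with the same symplectic spectrum, in a common random mode basis, if and only if $N\ge M+2n-1$. Unknown squeezing therefore costs at most $2n-1$ copies in every decision problem about the spectrum. For $N\ge 2n+2$, a second procedure announces a Gaussian unitary and returns $N-2n-1$ exact copies of a squeezing-free state. Applying that unitary to one of them recovers the unknown state with mean infidelity at most $n(n+1)/(2(N-2n+1))$.

We also prove that every square-integrable, symplectically invariant statistic of $N$ Wigner samples has a quantum counterpart with the same mean and no larger variance. This gives two exact finite-copy laws over all collective measurements. The minimax mean-squared error of the Rényi-2 entropy is the trigamma sum $\sum_{j=1}^n\psi_1(N-2j+1)$ for $N\ge2n$. The minimax squared relative error of the purity is $1-\prod_{j=1}^n(N-2j-1)/(N-2j)$ for $N\ge2n+1$. Finally, for small $\varepsilon$ and success probability $2/3$, estimating all normal-mode occupations $\nu_j$ to error $\varepsilon$ in $\operatorname{arsinh}\sqrt{\nu_j}$ takes $\Theta(n/\varepsilon^2)$ copies.

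**Keywords.** Gaussian quantum states; squeezing; symplectic spectrum; purity; minimax estimation; harmonic polynomials.

**MSC 2020.** 62C20, 62B15, 81P50, 22E46.

## 1 Introduction

A centered Gaussian state of $n$ bosonic modes has the Williamson form

$$\varrho=U_g(\tau_{q_1}\otimes\cdots\otimes\tau_{q_n})U_g^\dagger,\qquad \tau_{q_j}=(1-q_j)\sum_{k\ge0}q_j^k|k\rangle\langle k|,\tag{1}$$

where $U_g$ is the Gaussian unitary of a symplectic matrix $g$. The numbers $q_j$ determine purity and entropy. For these quantities the squeezing in $U_g$ is an unbounded nuisance parameter.

Schubr [20] found the exact low-brightness risk for a quartic energy of one mode with unknown squeezing. His lower bound uses a collective harmonic label that separates thermal photons from photon pairs, and there the label serves only as an ancillary statistic. The separation suggests two further questions. Can unknown squeezing be removed from the copies altogether? How accurately can one estimate the quantities that do not depend on it?

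An unknown displacement is removed by beam splitters at the price of one copy [16]. For squeezing, the usual method is to estimate it and undo the estimate [2], which is approximate at every finite $N$. We show that exact removal is possible, and that its price is exactly $2n-1$ copies. The price does not depend on the number of output copies or on the energy.

For the second question, we compare the copies with independent samples from their Wigner function. For symplectically invariant statistics under quadratic loss, the copies are at least as useful as those noiseless samples. In particular, for $N\ge2n+1$ the minimax squared relative error of the purity is

$$1-\prod_{j=1}^n\frac{N-2j-1}{N-2j}.\tag{2}$$

The proofs rest on two observations. First, the harmonic subspace of $N$ copies contains the whole Fock space of $N-2n+1$ copies as a tensor factor, compatibly with passive unitaries. One negative Schur coefficient shows that no channel can produce a further copy. Second, quantization replaces each factor $(\nu+1/2)^2$ in the variance of a phase-invariant statistic by the smaller number $\nu(\nu+1)$.

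**Relation to earlier work.** The closest multimode results concern tomography. Chen et al. [5] learn arbitrary Gaussian states with a number of copies quadratic in $n$ and independent of energy. The pure-state case was obtained independently in [4], which also proves that Gaussian measurements cannot avoid energy dependence. On pure states, the measurement in Theorem 2.2 is the one used in those papers, and its fidelity moments are computed in [5]. Invariants of fermionic Gaussian states are studied in [22]. To our knowledge, the exact conversions, the threshold $2n-1$, the variance comparison and its minimax consequences, and the energy-independent linear copy bound for the bosonic spectrum are new.

The conversions are similar in spirit to the random purification channel [21] and its passive Gaussian version [18]. Section 7 borrows the idea of reducing mixed-state estimation to pure-state estimation [19]. Estimating a spectrum from a representation label is the method of Keyl and Werner [14].

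The harmonic decomposition is classical [11, 13, 17]; see [7] for its relation to Gaussian copies. The Rényi-2 entropy is identified with the Wigner entropy in [1]. Classical log-determinant estimation is treated in [3], and our classical lower bound is the Hunt–Stein argument for the triangular group [15].

## 2 Experiment and main results

Let $\mathcal F$ be the $n$-mode Fock space and let $\Gamma(A)$ denote the second quantization of a matrix $A$. The squeezing-free, or *passive*, Gaussian states are

$$\tau_A=\det(I-A)\,\Gamma(A),\qquad 0\le A<I.$$

Thus (1) reads $\varrho=U_g\tau_qU_g^\dagger$, with $q=\operatorname{diag}(q_1,\ldots,q_n)$ and $1>q_1\ge\cdots\ge q_n\ge0$. The normal-mode occupations are $\nu_j=q_j/(1-q_j)$.

Normalize the Wigner covariance $V$ so that the vacuum has $V=I$. The purity and the Rényi-2 entropy are

$$\mathcal P=\operatorname{Tr}\varrho^2=(\det V)^{-1/2},\qquad S_2=-\log\mathcal P.$$

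Write $\Omega_\varrho$ for the principal eigenvector of $\varrho$, and put $\mathsf F(\varrho,\sigma)=\|\sqrt\varrho\sqrt\sigma\|_1^2$. Throughout, $\varrho$ ranges over all centered $n$-mode Gaussian states. Procedures act collectively on $\varrho^{\otimes N}$ and do not depend on $\varrho$.

**Theorem 2.1 (Exact cost of unsqueezing).** *Let $M\ge1$. If $N\ge M+2n-1$, there is a channel $\Lambda$ such that, for every $\varrho$,*

$$\Lambda(\varrho^{\otimes N})=\int_{U(n)}\tau_{uqu^\dagger}^{\otimes M}\,du.\tag{3}$$

*If $N<M+2n-1$, no channel maps every $\varrho^{\otimes N}$ to a mixture of the states $\tau_{uqu^\dagger}^{\otimes M}$, even if the mixing law may depend on $\varrho$.*

Consider any nonnegative loss that depends only on the decision and on $q$. Let $R_Q(N)$ and $R_{\rm pass}(N)$ be its minimax risks over all centered Gaussian states and over passive states. For $N\ge2n$, equation (3) gives

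$$R_{\rm pass}(N)\le R_Q(N)\le R_{\rm pass}(N-2n+1).\tag{4}$$

The channel (3) keeps the spectrum and forgets the mode basis. The next procedure keeps the whole state approximately, while its output is still exactly passive and exactly a tensor power.

**Theorem 2.2 (Heralded unsqueezing).** *Let $N\ge2n+2$ and $M=N-2n-1$. There is an instrument with outcome $g\in Sp(2n,\mathbb R)$ whose conditional output on $\varrho^{\otimes N}$ is $\tau_A^{\otimes M}$ for a matrix $A=A(\varrho,g)$. For every integer $t\ge1$,*

$$\min\Big\{\mathbb E\,\mathsf F(\varrho,U_g\tau_AU_g^\dagger)^t,\ \mathbb E\,|\langle\Omega_\varrho|U_g|0\rangle|^{2t}\Big\}\ \ge\prod_{1\le i\le j\le n}\frac{N-i-j}{N+t-i-j}.\tag{5}$$

*Both expectations equal the right side when $\varrho$ is pure.*

For $t=1$ the product is at least $1-n(n+1)/(2(N-2n+1))$. Pure states are thus least favorable for this procedure, although the spectral gap of $\varrho$ vanishes at high temperature.

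A *Wigner sample* is a matrix $X\in\mathbb R^{N\times2n}$ with independent $\mathcal N(0,V)$ rows.

**Theorem 2.3 (Comparison with Wigner samples).** *Let $f$ be a real measurable function with $f(Xg^{\mathsf T})=f(X)$ for all $g\in Sp(2n,\mathbb R)$. Suppose that $\mathbb E_Vf^2<\infty$ for every physical $V$. Then there is a measurement on $N$ copies whose real outcome $Y_f$ satisfies, for every $\varrho$,*

$$\mathbb E_\varrho Y_f=\mathbb E_Vf,\qquad \operatorname{Var}_\varrho Y_f\le\operatorname{Var}_Vf.\tag{6}$$

**Theorem 2.4 (Exact minimax risks).** *Let $Y$ range over all collective POVMs with real outcomes, with arbitrary bias, and let $\psi_1$ be the trigamma function. Then*

$$\inf_Y\sup_\varrho\mathbb E(Y-S_2)^2=\sum_{j=1}^n\psi_1(N-2j+1)\qquad(N\ge2n),\tag{7}$$

$$\inf_Y\sup_\varrho\mathbb E\Big(\frac Y{\mathcal P}-1\Big)^2=1-\prod_{j=1}^n\frac{N-2j-1}{N-2j}\qquad(N\ge2n+1).\tag{8}$$

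**Theorem 2.5 (The whole spectrum).** *Put $r_j=\operatorname{arsinh}\sqrt{\nu_j}$. There is a universal constant $C$ such that, for $0<\varepsilon\le1$, $0<\delta<1$ and $N\ge C(n+\log(1/\delta))/\varepsilon^2$, some estimator satisfies*

$$\mathbb P_\varrho\Big\{\max_j|\widehat r_j-r_j|\le\varepsilon\Big\}\ge1-\delta$$

*for every $\varrho$. If $\varepsilon\le1/22$ and $\delta=1/3$, this requires $N>n/(1210\varepsilon^2)$.*

The symplectic eigenvalues are $\cosh2r_j$. The estimator therefore finds each of them within a factor $e^{2\varepsilon}$, and it resolves occupations of order $\varepsilon^2$ near the vacuum.

### 2.1 The attaining procedure for one mode

Let $n=1$ and $N\ge2$. Measure the harmonic degree $\ell$ of [20]. Its multiplicity equals the number of Fock states of $N-1$ modes with $\ell$ or $\ell-1$ photons. Prepare one of those states uniformly at random. A given Fock state with $k$ photons then has probability

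$$\frac{(1-q)^N}{1-q^2}\,(q^k+q^{k+1})=(1-q)^{N-1}q^k .$$

The output is exactly $\tau_q^{\otimes(N-1)}$, whatever the input squeezing.

## 3 Harmonic labels for many modes

Let $b_{rj}$ annihilate mode $j$ of copy $r$, and put $Q_{jk}=\sum_{r=1}^Nb_{rj}b_{rk}$. Let $\mathcal H_N$ be the space of finite-photon vectors annihilated by every $Q_{jk}$. The group $O(N)$ mixes the copies and commutes with $U_g^{\otimes N}$.

All partitions below have at most $n$ parts. Write $(\pi_\lambda,E_\lambda)$ for the polynomial representation of $U(n)$ with character $s_\lambda$, extended to all matrices. We use three known results.

**(H1)** [13]. Under $U(n)\times O(N)$,

$$\mathcal H_N=\bigoplus_\lambda E_\lambda\otimes W_\lambda,$$

where each $W_\lambda$ is irreducible or zero. The space $\mathcal F^{\otimes N}$ is the orthogonal sum of the closures of $\mathbb C[Q^\dagger](E_\lambda\otimes W_\lambda)$. The nonzero summands are irreducible and pairwise inequivalent under the joint action of the $U_g^{\otimes N}$ and $O(N)$.

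Let $\Pi_\lambda$ project onto that summand, and let $P_\lambda$ project onto $E_\lambda\otimes W_\lambda$. The outcome of the measurement $(\Pi_\lambda)$ is the *harmonic label*.

**(H2)** [17]. If $N\ge2n-1$, multiplication identifies $\mathbb C[Q^\dagger]\otimes\mathcal H_N$ with the space of finite-photon vectors. Here the $Q_{jk}^\dagger$, $j\le k$, are algebraically independent.

**(H3)** [11]. Put

$$d_\lambda(N)=\prod_{i\le j}(N+\lambda_i+\lambda_j-i-j).$$

For one normalization of Haar measure on $Sp(2n,\mathbb R)$, and for all $N>2n$ and all $\lambda$,

$$d_\lambda(N)\int U_g^{\otimes N}P_\lambda U_g^{\dagger\otimes N}\,dg=\Pi_\lambda.\tag{9}$$

This is Schur orthogonality for the holomorphic discrete series with parameters $\lambda_i+N/2-i$, whose formal degree is $d_\lambda(N)\dim E_\lambda$.

### 3.1 The law of the label

Define polynomials $w_\lambda(N)$ in $N$ by

$$G_N(x)=\frac{\prod_{i\le j}(1-x_ix_j)}{\prod_i(1-x_i)^N}=\sum_\lambda w_\lambda(N)s_\lambda(x).\tag{10}$$

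Suppose $N\ge2n-1$. By (H2), $G_N$ is the character of $\mathcal H_N$, so $w_\lambda(N)=\dim W_\lambda$; this is Littlewood's identity. Since $\Pi_\lambda$ commutes with $U_g^{\otimes N}$, (H2) also gives

$$\operatorname{Tr}\Pi_\lambda\varrho^{\otimes N}=\frac{w_\lambda(N)s_\lambda(q)}{G_N(q)}.\tag{11}$$

Put $l_i=\lambda_i+n-i$ and $y_i=\lambda_i+N/2-i$. For $N>2n$, Weyl's dimension formula makes $w_\lambda(N)$ a positive multiple, independent of $\lambda$, of

$$\prod_{i<j}(y_i^2-y_j^2)\prod_iy_i\,\frac{(l_i+N-2n-1)!}{l_i!}.\tag{12}$$

Since $d_\lambda(N)=\prod_{i\le j}(y_i+y_j)$, comparison with the dimension formula for $U(N-n-1)$ yields

$$d_\varnothing(N)\,w_\lambda(N)=d_\lambda(N)\,u_\lambda(N),\qquad u_\lambda(N)=s_\lambda(1^{N-n-1})=\prod_{(i,j)\in\lambda}\frac{N-n-1+j-i}{\operatorname{hook}(i,j)}.\tag{13}$$

Both sides of the first identity are polynomials, so it holds for every $N$. Cauchy's identity reads

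$$\sum_\lambda u_\lambda(N)s_\lambda(x)=\prod_i(1-x_i)^{-(N-n-1)}.\tag{14}$$

### 3.2 Normal form

A centered Gaussian state has Bargmann kernel

$$c\,\exp\big(\bar z^{\mathsf T}Az'+\tfrac12\bar z^{\mathsf T}B\bar z+\tfrac12z'^{\mathsf T}\bar Bz'\big),$$

with $c>0$, $A$ Hermitian and $B$ symmetric. As a matrix in the Fock basis, it equals

$$c\,R_B\Gamma(A)R_B^\dagger,\qquad R_B=\exp\Big(\tfrac12\sum_{j,k}B_{jk}b_j^\dagger b_k^\dagger\Big).\tag{15}$$

Its one-photon block is $cA$, so $A\ge0$. The exponent of its Husimi function is negative definite, and averaging that exponent over $z$ and $iz$ gives $A<I$. Conversely, for all sufficiently small $A\ge0$ and $B$, the operator (15) is a centered Gaussian state for a suitable $c$.

## 4 Exact unsqueezing

### 4.1 The channel

Let $k=N-M\ge2n-1$. Then $G_k$ is the character of $\mathcal H_k$, and

$$G_N(x)=\prod_i(1-x_i)^{-M}\,G_k(x).$$

Each photon-number sector is finite-dimensional. Equality of characters therefore gives a unitary

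$$J:\overline{\mathcal H_N}\longrightarrow\mathcal F^{\otimes M}\otimes\overline{\mathcal H_k}$$

that intertwines the actions of $U(n)$. By polynomial extension it intertwines the actions of every $\Gamma(A)$.

Measure $\lambda$ and prepare $P_\lambda/\operatorname{Tr}P_\lambda$. By (11) and Schur's lemma, the result is

$$\frac1{G_N(q)}\int_{U(n)}\Gamma(uqu^\dagger)^{\otimes N}\big|_{\overline{\mathcal H_N}}\,du .$$

Apply $J$ and discard the second factor. This leaves the state (3).

### 4.2 No further copy can be produced

**Lemma 4.1 (Completeness).** *Let $C$ be a bounded operator commuting with $O(N)$. If $\operatorname{Tr}C\varrho^{\otimes N}=0$ for every $\varrho$, then $C=0$.*

*Proof.* Expand $(R_B\Gamma(A)R_B^\dagger)^{\otimes N}$ in the entries of $A$, $B$ and $\bar B$. The series converges in trace norm near zero. Indeed, on the $m$-photon sector the degree-$a$ term of $R_B^{\otimes N}$ has norm at most

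$$(C_0\|B\|)^a\frac{(m+2a)^a}{a!}\le(C_0\|B\|)^ae^{m+2a},$$

with $C_0$ depending only on $n$ and $N$. The trace against $C$ vanishes on an open set of Hermitian $A$ and symmetric $B$. Hence it vanishes for every Taylor coefficient.

Let $z_j,z_j'\in\mathbb C^N$ collect the Bargmann variables of mode $j$. Up to nonzero constants, the kernels of the Taylor coefficients are all the monomials in

$$\bar z_j\cdot z_k',\qquad\bar z_j\cdot\bar z_k,\qquad z_j'\cdot z_k'.$$

By the first fundamental theorem of invariant theory [10], these span the $O(N)$-invariant polynomials. Averaging over $O(N)$ now shows that $\operatorname{Tr}CK=0$ for every operator $K$ with polynomial kernel. Thus every Fock matrix element of $C$ is zero. □

Suppose that a channel of the kind excluded in Theorem 2.1 exists. Surplus input copies can be discarded, so we may assume $N=M+2n-2$. In particular $N\ge2n-1$.

Test whether the output is the vacuum. This defines an operator $0\le C\le I$ with

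$$\operatorname{Tr}C\varrho^{\otimes N}=\prod_j(1-q_j)^M\quad\text{for every }\varrho.$$

Averaging $C$ over $O(N)$ preserves this identity. Lemma 4.1, applied to $U_g^{\dagger\otimes N}CU_g^{\otimes N}-C$, shows that the averaged operator commutes with every $U_g^{\otimes N}$. By (H1), it equals $\sum_\lambda c_\lambda\Pi_\lambda$ with $c_\lambda\ge0$. Equation (11) then gives

$$\sum_\lambda c_\lambda w_\lambda(N)s_\lambda(q)=G_N(q)\prod_j(1-q_j)^M=G_{2n-2}(q).$$

Consequently $w_\lambda(2n-2)\ge0$ for every $\lambda$.

Take $\lambda=(2^n)$. Cancelling the factors of $d_\varnothing$ with $j=n$ and $j=n-1$ in (13) gives

$$w_{(2^n)}(k)=\frac{k-2n+1}{n!\,(n+1)!}\cdot\frac{\prod_{i\le j\le n}(k+4-i-j)}{\prod_{i\le j\le n-2}(k-i-j)}.$$

At $k=2n-2$ the first numerator is $-1$ and all other factors are positive. This contradiction completes the proof of Theorem 2.1.

## 5 Unsqueezing with an announced frame

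Measuring $g$ through (9) multiplies the harmonic weights by $d_\lambda(N)$. We first show that the Fock factor survives this change, up to two further copies.

### 5.1 A positive factorization

**Lemma 5.1.** *For $M=N-2n-1\ge0$ there are numbers $a_\beta\ge0$ such that*

$$\sum_\lambda d_\lambda(N)w_\lambda(N)s_\lambda(x)=\prod_i(1-x_i)^{-M}\sum_\beta a_\beta s_\beta(x).\tag{16}$$

*Proof.* By (12), the coefficient on the left is a fixed positive multiple of

$$d_\lambda(N)^2\prod_{i<j}(y_i-y_j)\prod_i\frac{(l_i+M)!}{l_i!}.$$

We have $d_\lambda(N)=2^ns_{(n,n-1,\ldots,1)}(y)$. By the Littlewood–Richardson rule, $d_\lambda(N)^2\prod_{i<j}(y_i-y_j)$ is a nonnegative combination of alternants $\det[y_i^{e_a}]$ with $e_1>\cdots>e_n\ge0$.

Write $y_i=l_i+\gamma$, where $\gamma=N/2-n>0$, and expand in falling factorials:

$$(l+\gamma)^e=\sum_jS(e,j)\,l^{\underline j},\qquad S(e+1,j)=S(e,j-1)+(\gamma+j)S(e,j).$$

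Thus $S(e,j)$ is the total weight of paths from $(-e,0)$ to $(0,j)$, where a step $(1,1)$ has weight one and a step $(1,0)$ at height $h$ has weight $\gamma+h$. The nonintersecting-path formula [9] shows that all minors of $S$ are nonnegative.

By Cauchy–Binet, it now suffices to prove (16) with the coefficients on the left replaced by

$$\det\Big[l_i^{\underline{j_a}}\,\frac{(l_i+M)!}{l_i!}\Big],\qquad j_1>\cdots>j_n\ge0.$$

In one variable,

$$\sum_{l\ge0}l^{\underline j}\,\frac{(l+M)!}{l!}x^l=\frac{(j+M)!\,x^j}{(1-x)^{j+M+1}}=\frac{(j+M)!}{(1-x)^M}\sum_{l\ge0}\binom ljx^l .$$

Use $s_\lambda(x)=\det[x_a^{l_i}]/\prod_{a<b}(x_a-x_b)$ and apply Cauchy–Binet to both sides. The series in question becomes

$$\prod_i(1-x_i)^{-M}\prod_a(j_a+M)!\ \sum_\lambda\det\Big[\binom{l_i}{j_a}\Big]s_\lambda(x).$$

These binomial determinants are nonnegative [9]. □

### 5.2 The instrument

By (9), the operators

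$$K_g=\sum_\lambda\sqrt{d_\lambda(N)}\,P_\lambda U_g^{\dagger\otimes N}$$

satisfy $\int K_g^\dagger K_g\,dg=I$. Write $U_g^\dagger\varrho U_g$ in the form (15), with parameters $c,A,B$ depending on $g$. The operator

$$(R_B^\dagger)^{\otimes N}=\exp\Big(\tfrac12\sum_{j,k}\bar B_{jk}Q_{jk}\Big)$$

fixes every harmonic vector. Hence

$$K_g\varrho^{\otimes N}K_g^\dagger=c^N\bigoplus_\lambda d_\lambda(N)\,\pi_\lambda(A)\otimes I_{W_\lambda}.\tag{17}$$

The pair amplitude $B$ no longer appears.

Decompose the following representation of $U(n)$:

$$\mathcal F^{\otimes M}\otimes\bigoplus_\beta E_\beta=\bigoplus_\lambda E_\lambda\otimes\mathcal M_\lambda.$$

Each $\mathcal M_\lambda$ is finite-dimensional. The positive operator $I\otimes\bigoplus_\beta a_\beta I_{E_\beta}$ commutes with $U(n)$, so it equals $\bigoplus_\lambda I\otimes D_\lambda$ with $D_\lambda\ge0$. Comparing characters with (16) gives $\operatorname{Tr}D_\lambda=d_\lambda(N)w_\lambda(N)$.

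After $K_g$, measure $\lambda$, discard $W_\lambda$, and prepare $D_\lambda/\operatorname{Tr}D_\lambda$ on $\mathcal M_\lambda$. This fixed channel sends (17) to

$$c^N\bigoplus_\lambda\pi_\lambda(A)\otimes D_\lambda=c^N\,\Gamma(A)^{\otimes M}\otimes\bigoplus_\beta a_\beta\pi_\beta(A).$$

Discarding the last factor leaves the conditional state $\tau_A^{\otimes M}$.

### 5.3 Pure states are least favorable

Put $\eta=c/\det(I-A)$. We show that $\eta$ is a lower bound for both fidelities in (5), and then bound its moments.

The matrix $H=\sqrt\eta\,R_B\tau_A^{1/2}$ satisfies $HH^\dagger=U_g^\dagger\varrho U_g$, so it is Hilbert–Schmidt. The diagonal photon-number blocks of $R_B$ are identities. Therefore $\operatorname{Tr}\tau_A^{1/2}H=\sqrt\eta$, and Uhlmann's theorem gives

$$\mathsf F(\varrho,U_g\tau_AU_g^\dagger)\ge\eta .$$

For the second fidelity we may take $\varrho=\tau_q$, since only $U_g^\dagger\varrho U_g$ matters. Up to phase, $U_g|0\rangle=\det(I-ZZ^\dagger)^{1/4}R_Z|0\rangle$ for a symmetric $Z$ with $\|Z\|<1$. The canonical annihilators of this vector are $(I-ZZ^\dagger)^{-1/2}(b-Zb^\dagger)$. Also $\Gamma(q)R_Z|0\rangle=R_{qZq}|0\rangle$. The vacuum and one-photon matrix elements therefore give, up to unitary conjugation of $A$,

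$$c=\frac{\det(I-q)\det(I-ZZ^\dagger)^{1/2}}{\det(I-qZqZ^\dagger)^{1/2}},\qquad A=(I-ZZ^\dagger)^{1/2}(I-qZqZ^\dagger)^{-1}q\,(I-ZZ^\dagger)^{1/2}.$$

It follows that

$$\det(I-A)=\frac{\det\big(I-q+qZ(I-q)Z^\dagger\big)}{\det(I-qZqZ^\dagger)}\ge\frac{\det(I-q)}{\det(I-qZqZ^\dagger)}.$$

Since $0<\det(I-qZqZ^\dagger)\le1$, we obtain

$$\eta\le\det(I-ZZ^\dagger)^{1/2}=|\langle\Omega_\varrho|U_g|0\rangle|^2.$$

We turn to the moments. Equations (9), (11) and (17) imply, for every integer $N'>2n$,

$$\int c^{N'}s_\mu(A)\,dg=\frac{s_\mu(q)}{d_\mu(N')\,G_{N'}(q)}.\tag{18}$$

By Pieri's rule,

$$s_\lambda(x)\prod_i(1-x_i)^{-t}=\sum_\mu m_{\mu\lambda}s_\mu(x),\qquad m_{\mu\lambda}\ge0.$$

The density of $g$ is the trace of (17). Applying (18) with $N'=N+t$ yields

$$\mathbb E\eta^t=\sum_\mu\frac{s_\mu(q)}{d_\mu(N+t)\,G_{N+t}(q)}\sum_\lambda m_{\mu\lambda}d_\lambda(N)w_\lambda(N).\tag{19}$$

By (10) and (14), $w$ and $u$ obey the same branching rule:

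$$\sum_\lambda m_{\mu\lambda}w_\lambda(N)=w_\mu(N+t),\qquad\sum_\lambda m_{\mu\lambda}u_\lambda(N)=u_\mu(N+t).$$

All $u_\lambda(N)$ are positive because $N-n-1\ge n$. Equation (13) and Cauchy–Schwarz give

$$\begin{aligned}\sum_\lambda m_{\mu\lambda}d_\lambda(N)w_\lambda(N)&=d_\varnothing(N)\sum_\lambda m_{\mu\lambda}\frac{w_\lambda(N)^2}{u_\lambda(N)}\\&\ge d_\varnothing(N)\frac{w_\mu(N+t)^2}{u_\mu(N+t)}=\frac{d_\varnothing(N)}{d_\varnothing(N+t)}\,d_\mu(N+t)\,w_\mu(N+t).\end{aligned}$$

Substitution in (19) proves $\mathbb E\eta^t\ge d_\varnothing(N)/d_\varnothing(N+t)$, which is (5).

If $\varrho$ is pure, then $A=0$, both fidelities equal $\eta$, and only $\mu=\varnothing$ contributes to (19). Equality follows, and Theorem 2.2 is proved.

## 6 Wigner samples and exact risks

### 6.1 Quantization reduces invariant variance

We prove Theorem 2.3. Averaging $f$ over $X\mapsto OX$, $O\in O(N)$, preserves its mean and does not increase its variance. We may therefore assume that $f$ is also $O(N)$-invariant.

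For finite-photon vectors $v,v'$, define the Weyl quantization of $f$ as a form:

$$\langle v,\operatorname{Op}(f)v'\rangle=\int f\,\mathsf W_{|v'\rangle\langle v|}.\tag{20}$$

The Wigner function $\mathsf W$ here is a polynomial times the vacuum density. Hence (20) is finite. It is also continuous in $f$ for the $L^2$ norm of any thermal Wigner law, because the vacuum density is bounded by a multiple of a thermal one.

Commutation with a quadratic Hamiltonian acts on Wigner functions, up to a constant, as differentiation along its linear Hamiltonian vector field. For the generators of $U_g^{\otimes N}$, the derivative of $f$ along this field vanishes as a distribution. Integration by parts, with a cutoff tending to one, shows that (20) commutes with these generators. It also commutes with $O(N)$.

The generators include the total photon number. Thus $\operatorname{Op}(f)$ is an operator that preserves each finite-dimensional photon-number sector. It commutes with $Q_{jk}$, $Q_{jk}^\dagger$, $U(n)$ and $O(N)$. By (H1),

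$$\operatorname{Op}(f)=\sum_\lambda Y_f(\lambda)\Pi_\lambda,\qquad Y_f(\lambda)=\frac1{\operatorname{Tr}P_\lambda}\int f\,\mathsf W_{P_\lambda}\in\mathbb R,\tag{21}$$

where the sum runs over the nonzero summands. The estimator measures $\lambda$ and reports $Y_f(\lambda)$.

The laws of $f$ and $Y_f$ depend only on $q$, so take $\varrho=\tau_q$. First consider a single oscillator of occupation $\nu$. The Weyl symbol $\alpha$ of $b$ is circular Gaussian with variance $\nu+1/2$. Define complex Hermite polynomials by

$$e_{s,t}=\exp\big(s\bar\alpha+t\alpha-st(\nu+\tfrac12)\big)=\sum_{p,p'\ge0}h_{p,p'}\frac{s^pt^{p'}}{p!\,p'!}.$$

The Gaussian moment formula gives

$$\mathbb E\,\overline{e_{s,t}}\,e_{s',t'}=e^{(\nu+1/2)(\bar ss'+\bar tt')},\qquad\big\langle\operatorname{Op}(e_{s,t})^\dagger\operatorname{Op}(e_{s',t'})\big\rangle=e^{(\nu+1)\bar ss'+\nu\bar tt'}.$$

The $h_{p,p'}$ are therefore orthogonal in both inner products. Their classical and quantum squared norms are

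$$p!\,p'!\,(\nu+\tfrac12)^{p+p'}\qquad\text{and}\qquad p!\,p'!\,(\nu+1)^p\nu^{p'}.\tag{22}$$

Expand $f$ in products of these polynomials over all $Nn$ oscillators. Rotating the phase of mode $j$ in every copy leaves $f$ unchanged. Only products with

$$\sum_rp_{rj}=\sum_rp'_{rj}=:k_j\qquad(1\le j\le n)$$

can therefore occur. For such a product, the ratio of the quantum to the classical squared norm is

$$\prod_j\left(\frac{\nu_j(\nu_j+1)}{(\nu_j+1/2)^2}\right)^{k_j}\le1.\tag{23}$$

Let $f_m$ be the truncation of the expansion at degree $m$, and put $\sigma=\tau_q^{\otimes N}$. By (23), $\operatorname{Op}(f_m)\sigma^{1/2}$ converges in Hilbert–Schmidt norm, and the limit has squared norm at most $\mathbb Ef^2$. Continuity of (20) identifies the Fock matrix of this limit with that of $\operatorname{Op}(f)\sigma^{1/2}$. Hence $\mathbb EY_f^2\le\mathbb Ef^2$. Pairing the limit with $\sigma^{1/2}$ gives $\mathbb EY_f=\lim_m\mathbb Ef_m=\mathbb Ef$. This proves (6).

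### 6.2 Attainment

Let $N\ge2n$. The statistic $\Delta=\det(X^{\mathsf T}X)^{1/2}$ is symplectically invariant. By Bartlett's decomposition,

$$\Delta=(\det V)^{1/2}\,\Xi,$$

where $\Xi$ is a product of independent chi variables with $N,N-1,\ldots,N-2n+1$ degrees of freedom. Pairing consecutive factors by the duplication formula, $\Xi$ has the law of a product of independent unit-scale gamma variables with shapes $N-2j+1$, $1\le j\le n$.

The statistic $\log\Delta-\mathbb E\log\Xi$ is unbiased for $S_2$, and its variance is the right side of (7). For $N\ge2n+2$, the statistic $(\mathbb E\Xi^{-1}/\mathbb E\Xi^{-2})\Delta^{-1}$ estimates $\mathcal P$ with relative risk

$$1-\frac{(\mathbb E\Xi^{-1})^2}{\mathbb E\Xi^{-2}}=1-\prod_{j=1}^n\frac{N-2j-1}{N-2j}.\tag{24}$$

Theorem 2.3 supplies quantum estimators whose risks are no larger at any state. For $N=2n+1$, the right side of (8) is one and the zero decision attains it.

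### 6.3 The matching lower bound

Let $X$ have independent $\mathcal N(0,V)$ rows, where now $V$ is any positive definite matrix. Prepare coherent states whose means are the rows of $X/\sqrt h$. This produces $N$ copies of the Gaussian state with covariance $I+V/h$, for which

$$S_2+n\log h=\tfrac12\log\det(V+hI),\qquad h^{-n}\mathcal P=\det(V+hI)^{-1/2}.$$

As $h\to0$, these converge to $\frac12\log\det V$ and $(\det V)^{-1/2}$, uniformly on compact sets of $V$. By Minkowski's inequality, each quantum minimax risk is at least the corresponding classical minimax risk on any compact set.

Write $V=LL^{\mathsf T}$ and $X^{\mathsf T}X=TT^{\mathsf T}$, with $L,T$ in the group of lower triangular matrices with positive diagonal. Then $T=LT_0$, where the law of $T_0$ does not depend on $L$ and $\det T_0=\Xi$. Since $T$ is sufficient and both losses are convex, it suffices to consider nonrandomized rules $\delta(T)$.

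Let $m$ be right Haar measure on the triangular group, and let $K$ be a compact neighborhood of the identity. The group is solvable and hence amenable. By [8], there are compact sets $B_0$ of positive measure for which $B=B_0K^{-1}$ has $m(B)/m(B_0)$ arbitrarily close to one. Right invariance gives

$$\begin{aligned}\int_B\mathbb E\big(\delta(LT_0)-\log\det L\big)^2dm(L)&=\int\mathbb E\Big[\mathbf 1_B(TT_0^{-1})\big(\delta(T)-\log\det T+\log\Xi\big)^2\Big]dm(T)\\&\ge m(B_0)\inf_{y\in\mathbb R}\mathbb E\big[\mathbf 1_K(T_0)(y+\log\Xi)^2\big].\end{aligned}$$

Divide by $m(B)$, let $m(B)/m(B_0)\to1$, and then let $K$ exhaust the group. The infimum tends to $\operatorname{Var}\log\Xi$, which proves (7).

For relative loss, the same substitution gives the lower bound

$$\inf_y\mathbb E\big[\mathbf 1_K(y\Xi^{-1}-1)^2\big]=\mathbb P\{T_0\in K\}-\frac{(\mathbb E\mathbf 1_K\Xi^{-1})^2}{\mathbb E\mathbf 1_K\Xi^{-2}}.$$

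This tends to (24) when $N\ge2n+2$. When $N=2n+1$ it tends to one, since $\mathbb E\Xi^{-1}<\infty$ and $\mathbb E\Xi^{-2}=\infty$. Theorem 2.4 follows.

## 7 The whole spectrum at linear cost

### 7.1 The estimator

Apply Theorem 2.1 with $M=N-2n+1$. For $C$ large enough, $M\ge2n$. Measure the $U(n)$-isotypic label $\mu$ of the output. By Cauchy's identity, its law is

$$\det(I-q)^M\,s_\mu(1^M)\,s_\mu(q).\tag{25}$$

Let $\omega$ be the probability measure proportional to $\det(I-WW^\dagger)^{M-2n}dW$ on complex $n\times n$ matrices of norm less than one. We use the following standard facts [12]. The holomorphic subspace of $L^2(\omega)$ has reproducing kernel

$$\det(I-WZ^\dagger)^{-M}=\sum_\mu s_\mu(1^M)s_\mu(WZ^\dagger).$$

The summands correspond to pairwise inequivalent irreducible representations of $U(n)\times U(n)$. If $k_Z$ is the normalized kernel at $Z$, then $|k_Z|^2\omega$ is the image of $\omega$ under any $\phi\in U(n,n)$ with $\phi\cdot0=Z$.

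Given $\mu$, prepare the maximally mixed state on its summand. By (25) and Schur's lemma, the result is the average of $|k_Z\rangle\langle k_Z|$ over $Z=u\sqrt q\,u'$, with $u,u'$ Haar distributed. Measure the coordinate $W$. The outcome has the law of $\widehat Z=\phi\cdot W_0$, where $\phi\cdot0=Z$ and $W_0\sim\omega$. Let $\widehat r_j$ be the inverse hyperbolic tangent of the $j$th largest singular value of $\widehat Z$.

Since $\tanh r_j=\sqrt{q_j}$, the matrix $\phi$ has singular values $e^{\pm r_j}$. Choose $\phi_0$ with $\phi_0\cdot0=W_0$. Then $\phi\phi_0$ has singular values $e^{\pm\widehat r_j}$, and $\|\phi_0^{\pm1}\|=\exp\operatorname{artanh}\|W_0\|$. Consequently

$$\max_j|\widehat r_j-r_j|\le\operatorname{artanh}\|W_0\|.\tag{26}$$

The measure $\omega$ is the law of an $n\times n$ corner of a Haar unitary of size $M$ [6]. For fixed unit vectors $v,v'$ and $0<s<1$, we therefore have $\mathbb P\{|\langle v,W_0v'\rangle|>s\}=(1-s^2)^{M-1}$. A $1/4$-net of the unit sphere with at most $9^{2n}$ points gives

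$$\mathbb P\{\|W_0\|>\varepsilon/2\}\le9^{4n}e^{-(M-1)\varepsilon^2/16}.$$

Since $\operatorname{artanh}(\varepsilon/2)\le\varepsilon$, equation (26) proves the upper bound in Theorem 2.5.

### 7.2 The lower bound

We use the standard spiked-covariance argument. Let $\theta=11\varepsilon\le1/2$. Compare the passive states with occupation matrices $I$ and $I+\theta vv^\dagger$, where $v$ is uniform on the unit sphere of $\mathbb C^n$. Their values of $r_1$ differ by at least $\theta/(2\sqrt6)>2\varepsilon$.

These states arise by preparing coherent states from circular complex Gaussian vectors with the same covariance matrices. Let $\chi^2$ be the divergence of the classical $N$-sample mixture from the null law. With $v'$ an independent copy of $v$,

$$1+\chi^2=\mathbb E\big(1-\theta^2|\langle v,v'\rangle|^2\big)^{-N}\le\mathbb E\,e^{2N\theta^2|\langle v,v'\rangle|^2}\le\frac1{1-2N\theta^2/n},$$

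provided $2N\theta^2<n$. The last step uses $\mathbb E|\langle v,v'\rangle|^{2k}\le k!/n^k$.

If $N\theta^2\le n/10$, then $\chi^2\le1/4$, so the total variation distance is at most $1/4$. An estimator with the stated guarantee would require distance at least $1/3$. This completes the proof of Theorem 2.5.

## 8 Consequences and limits

By (4), every copy bound for a spectral task on passive states extends to all centered Gaussian states with $2n-1$ additional copies. This includes von Neumann entropy estimation and tests of the number of mixed modes. Theorem 2.2 gives an approximate reduction for tasks that involve the mode basis: a passive-state procedure can be run on its output without modification. An unknown displacement adds at most one copy to all our upper bounds, since an orthogonal mixing of the copies moves it into a single one.

Standard heterodyne detection loses a factor sixteen in the high-information regime of [20]. For the Rényi-2 entropy its minimax risk is infinite at every $N$. Indeed, fix $s>1$ and consider the one-mode covariances $\operatorname{diag}(K,1/K)$ and $\operatorname{diag}(K,s/K)$. Their heterodyne laws merge as $K\to\infty$, while their entropies differ by $\frac12\log s$, and $s$ is arbitrary. By contrast, (7) shows that collective measurements reach root-mean-squared error $\varepsilon\le1$ with $\Theta(n/\varepsilon^2)$ copies.

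The number $2n-1$ is sharp for exact conversion; a particular decision problem may cost less. We do not claim that the copy loss or the fidelity in Theorem 2.2 is optimal among all instruments. Theorem 2.3 concerns invariant statistics and second moments, and it does not determine the minimax risk for the von Neumann entropy. The procedures are collective, and their circuit complexity is not addressed here.
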